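\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ldiv}{L^{\div}}
\newcommand{\Lns}{L_{\mathrm{ns}}}
\newcommand{\uL}{\underline{L}}
\newcommand{\uLns}{\underline{L}_{\mathrm{ns}}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\jet}{jet}

\title{On the advantage of divisions for computing polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditionally that divisions can save more than a constant factor when polynomials are computed by
general straight-line programs, in characteristic zero and with constants free of charge.
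There are polynomials $f_n\in\Z[x]$ of degree less than $2^n$ that are computed by $6n$ operations, one of which is an
exact division, and that require $\Omega(n^2/\log n)$ operations without divisions, even approximately.
For these polynomials the bound is tight up to the factor $\log n$. For nonscalar complexity we obtain a gap from
$O(n)$ to $\Omega(n^{3/2}/\sqrt{\log n})$. If only additions and subtractions are counted, the gap is unbounded:
$1+x+\cdots+x^{d-1}$ takes two of them with a division, and $\Omega(\log d/\log\log d)$ without.

These bounds follow from one counting theorem. A division-free program with varying constants can produce only few
quotients of a given squarefree polynomial by divisors of small degree, whatever the degree of that polynomial.
We also show that, over $\Z$ and over finite fields, divisions cannot be eliminated at polynomial cost from programs of
exponential degree, unless the polynomial hierarchy collapses.
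\end{abstract}

\section{Introduction}\label{sec:intro}

Over an infinite field, a straight-line program of length $s$ that computes a polynomial of degree $d$ can be made
division-free at the price of a factor $\tilde O(d)$ in its length, where $\tilde O$ omits logarithmic factors.
This is Strassen's theorem of 1973~\cite{St73}, combined with fast polynomial multiplication~\cite{CaKa91};
see~\cite[Chapter~7]{BCS97}. The theorem leaves open whether anything has to be paid at all.

The best known candidate for a gap has long been the determinant, for which Gaussian elimination was faster than every
division-free method. Villard has recently closed this gap: over any commutative ring, the determinant and the
characteristic polynomial of an $n\times n$ matrix can be computed with $O(n^\omega)$ ring operations, for any feasible
matrix multiplication exponent $\omega>2$~\cite{Vil26}. The issue he puts forward is whether divisions have an intrinsic
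advantage, and for the determinant his answer is negative. We consider the same issue for arbitrary polynomials.

Since $d$ may be as large as $2^s$, Strassen's bound may be exponential. Eliminating divisions from programs of high
degree is a problem that goes back to Kaltofen~\cite{Kal87}. Dutta, Jindal, Pandey and Sinhababu solve it when the divisor
has small degree: if $g$ and $h$ have programs of length $s$ and $h$ divides $g$, then $g/h$ has a division-free program of
length polynomial in $s$ and $\deg h$~\cite{DJPS21}.

The difficulty on the side of lower bounds is that the classical methods cannot tell the two models apart.
The degree bound~\cite{St73deg} remains valid when divisions are allowed, and so do the bounds for polynomials with large or
algebraic coefficients~\cite{St74,Sch78,HeSi80} and the bounds on additions in terms of real zeros~\cite{BoCo76}.
Divisions are known to give an exponential saving when subtractions are forbidden~\cite{FGK16}. For programs that may
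subtract, we know of no earlier example where the saving exceeds a constant factor.

\subsection{Our result}\label{subsec:result}

We use the usual nonuniform model: straight-line programs in one indeterminate $x$, with arbitrary complex constants and
no restriction on depth, width or intermediate degrees. In this model, \emph{divisions do help, by a polynomial amount}.

For $h$ monic of degree $k$, let $Q_{d,h}$ be the quotient in the Euclidean division
\begin{equation}\label{eq:euclid}
x^d=Q_{d,h}\,h+r,\qquad \deg r<k .
\end{equation}
The formula $Q_{d,h}=(x^d-r)/h$ is a program of length at most $4k+2\log d$, whose constants are the coefficients of
$h$ and $r$, and whose only division is exact. Without divisions, $O(k\log d)$ operations suffice.
For $d\ge\max(4,k^2)$ and all $h$ outside a hypersurface, we prove that
\begin{equation}\label{eq:main}
\frac{k\log d}{16\log(k\log d)}-1
\end{equation}
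operations are necessary without divisions (Theorem~\ref{thm:quotient}). This holds even if $Q_{d,h}$ is only to be
approximated, that is, for border complexity. With $k=n$, $d=2^n$ and $h\in\Z[x]$, the cost is at most $6n$ with a division and
$\Omega(n^2/\log n)$ without. Other parameters give a polynomial gap for nonscalar complexity (Corollary~\ref{cor:gap}).
An explicit example, with algebraic coefficients, is the quotient of $x^{2^n}-x-1$ by any one of its divisors of degree $n$
(Theorem~\ref{thm:explicit}). Thus, in a bound such as that of~\cite{DJPS21}, the cost of $g$ and the degree of $h$ have to be
multiplied, and cannot merely be added.

The simplest case is the geometric sum
\[
G_d=1+x+\cdots+x^{d-1}=\frac{x^d-1}{x-1}.
\]
The right-hand side has two subtractions. For every $d\ge4$, a division-free program for $G_d$ has at least
$\log d/(4\log\log d)-2$ additions and subtractions, however many multiplications it uses (Theorem~\ref{thm:geometric}).
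So the additive complexity without divisions is not bounded by any function of the additive complexity with divisions.

These results have three restrictions. They are proven in characteristic zero. The separations for total and nonscalar
complexity use the convention that constants are free. They also use superpolynomial degree: when the degree is a fixed
power of the length, \eqref{eq:main} gives only a constant ratio, which grows linearly with the exponent.

The first two restrictions can be traded for a Boolean hypothesis. Over $\Z$ and over every finite field, there are quotients of
products of binomials $x^a-1$ that have short programs with one division and the single constant~$1$, but no division-free
programs of polynomial length, unless $\mathsf{coNP}\subseteq\mathsf{MA}$ (Theorem~\ref{thm:conditional}).
Under this hypothesis, and over these rings, the problem of~\cite{Kal87,DJPS21} has a negative answer.

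\subsection{Lower bounds from Taylor coefficients}\label{subsec:taylor}

We recall the method on which we build, due to Strassen~\cite{St74} and refined by Schnorr~\cite{Sch78} and by Schnorr and
van de Wiele~\cite{ScWi80}. Fix the instructions of a program and let its constants vary. After normalizing all
intermediate results at a point $\xi$, the output depends on some number $p$ of parameters, and its $j$-th Taylor coefficient
at $\xi$ is a polynomial of degree $O(pj)$ in these parameters. This degree does not depend on the degree of the output.

B\'ezout's inequality then limits the number of special polynomials that the program can produce.
Lipton and Stockmeyer show, by counting the divisors of $x^d-1$, that some of them are hard to compute~\cite{LiSt78}.
Heintz and Sieveking count the Galois conjugates of a polynomial with algebraic coefficients~\cite{HeSi80}.

Let us apply the method to the $\binom dk$ quotients $(x^d-1)/h$ with $\deg h=k$. Using all $d$ Taylor coefficients, one
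compares $\binom dk$ with a B\'ezout number $(pd)^{O(p)}$, and one gets nothing beyond $p=\Omega(k)$.
Nothing more can be expected, because the argument also applies to programs with divisions.
The point is to remove $d$ from the B\'ezout number, and this must use the absence of divisions.

\subsection{Overview of the proof}\label{subsec:overview}

Let $g$ be squarefree, and let $F_\theta$, $\theta\in\C^p$, be the output of a division-free program with varying constants.
We bound the number of monic $h$ of degree $k$ for which the identity
\begin{equation}\label{eq:identity}
F_\theta\,h=g
\end{equation}
has a solution $\theta$. With $t=p+k$, the bound is $t^{4t}$, \emph{whatever $g$ and its degree} (Theorem~\ref{thm:count}).
There are three ingredients.

\begin{description}
\item[\rm\em (i) The divisor is rigid.]
A first-order deformation of a solution of~\eqref{eq:identity} satisfies $\dot F\,h+F_\theta\,\dot h=0$ with $\deg\dot h<k$.
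Since the program has no division, $\dot F$ is a polynomial. Since $F_\theta$ and $h$ are coprime, $\dot h=0$.
With divisions, $\dot F$ could have poles at the roots of $h$, and this step would fail.

\item[\rm\em (ii) Rigidity is visible on $t$ Taylor coefficients.]
The polynomials $\dot F\,h+F_\theta\,\dot h$ form a linear space of dimension at most $t$. At a general point $\xi$, its
elements are determined by their first $t$ Taylor coefficients. We therefore keep only $t$ equations from~\eqref{eq:identity},
each of degree at most $t^2$. They have many more solutions than~\eqref{eq:identity}, since a program can imitate $1/h$ near
$\xi$ by Newton iteration. But $h$ is still rigid, to first order, at the true solutions.

\item[\rm\em (iii) Rigid values are critical values.]
First-order rigidity makes any linear form in the coefficients of $h$ critical on the truncated system, in the sense of
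Lagrange multipliers. In characteristic zero, B\'ezout's inequality bounds the number of critical values.
The same bound holds for limits of critical points with convergent multipliers, which covers approximate computations.
\end{description}

\subsection{Outline}\label{subsec:outline}

Section~\ref{sec:families} gives the normal forms of programs. The bound on critical values is proven in
Section~\ref{sec:critical}, and the counting theorem in Section~\ref{sec:count}. Section~\ref{sec:main} derives the
unconditional separations. The conditional one is in Section~\ref{sec:conditional}, which is independent of the rest.

\subsection{Preliminaries}\label{subsec:prelim}

A program starts from $x$ and from constants, and its length is its number of arithmetic operations~\cite[Chapter~4]{BCS97}.
For $f\in\C[x]$, let $L(f)$ be the least length of a program for $f$ with operations $+,-,\times$.
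Let $\Ldiv(f)$ be the least length when divisions by nonzero elements of $\C(x)$ are also allowed.
The nonscalar complexities $\Lns(f)$ and $\Lns^{\div}(f)$ are defined likewise, with additions, subtractions and
multiplications by constants free of charge.

The border complexity $\uL(f)$ is the least $s$ such that $f$ is a coefficientwise limit of polynomials $F$ with $L(F)\le s$.
We define $\uLns$ in the same way from $\Lns$. Thus $\uL\le L$ and $\uLns\le\Lns$.
The \emph{shape} of a program is its list of instructions, with the values of the constants erased.
There are finitely many shapes of a given length.

For $f\in\Z[x]$, a lower bound over $\C$ holds for exact computation over every commutative ring that contains $\Z$.
Indeed, the constants of a program generate a ring $R$ such that $R\otimes\Q$ is a nonzero finitely generated $\Q$-algebra, and
such an algebra has a homomorphism to $\C$.

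Varieties are complex and affine. The degree $\deg V$ of a closed set $V\subseteq\C^N$ is the sum of the degrees of its
irreducible components. We use the following facts from~\cite{Hei83}: $\deg(V\cap W)\le\deg V\cdot\deg W$, and the closure of the
image of $V$ under a linear map has degree at most $\deg V$. We also use that the image of a dominant morphism contains a dense
Zariski open set, and that such a set is dense for the Euclidean topology. Logarithms are binary, and $\C[x]_{<k}$ is the space
of polynomials of degree less than $k$.

\section{Programs and their Taylor coefficients}\label{sec:families}

The following definition isolates what we need from Section~\ref{subsec:taylor}. The two lemmas are variants of the
representation theorems of~\cite{St74,Sch78,ScWi80}. We include the proofs because we need to change the point $\xi$
without changing the family.

\begin{definition}\label{def:family}
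Let $p\ge1$. A \emph{$p$-family} is a Zariski closed subset $X$ of a space $\C[x]_{<D}$ with the following property.
For every $\xi\in\C\setminus\{0\}$ there is a polynomial map $\Psi_\xi\colon\C^p\to X$, with Zariski dense image, such that for
all $j\ge0$ the coefficient of $(x-\xi)^j$ in $\Psi_\xi(\theta)$ has degree at most $pj+1$ in $\theta$.
\end{definition}

A $p$-family is irreducible and has dimension at most $p$. No bound is imposed on $D$.

\begin{lemma}\label{lem:additive}
Fix a division-free shape in which the number of additions and subtractions is $a$. There is an $(a+1)$-family $X$ that
contains the outputs of all programs of this shape. It is stable under the substitutions $f(x)\mapsto\gamma f(\zeta x)$ with
$\gamma,\zeta\ne0$, and under the automorphisms of $\C$ acting on coefficients.
\end{lemma}

\begin{proof}
Let $u_0=x$, and let $u_i$ be the result of the $i$-th addition or subtraction. Every intermediate result is a constant times a
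monomial in those $u_j$ that are already computed, with nonnegative exponents determined by the shape.
Hence the output $F$ is given by
\[
u_i=\lambda_iM_i(u)+\mu_iM_i'(u)\quad(1\le i\le a),\qquad F=\lambda M(u),
\]
where $M_i,M_i'$ are fixed monomials in $u_0,\ldots,u_{i-1}$, and $M$ is a fixed monomial in $u_0,\ldots,u_a$.
Let $Y$ be the set of polynomials $F$ obtained when the $2a+1$ constants $\lambda_i,\mu_i,\lambda$ range over $\C$, and let $X$ be its
Zariski closure. The factor $\gamma$ and the powers of $\zeta$ can be absorbed in the constants, and an automorphism of $\C$
only changes the constants. So $Y$ has the stated stability properties, and so has $X$.

For $\xi\ne0$ and $\theta=(\alpha_1,\ldots,\alpha_a,\beta)$, define
\begin{equation}\label{eq:normalized}
v_0=x/\xi,\qquad v_i=\alpha_iM_i(v)+(1-\alpha_i)M_i'(v),\qquad\Psi_\xi(\theta)=\beta M(v).
\end{equation}
Absorbing the powers of $\xi$ shows that $\Psi_\xi(\theta)\in Y$. Conversely, by induction on $i$, the value $u_i(\xi)$ is a
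nonzero polynomial in the constants. On a dense open set of constants we may therefore put $v_i=u_i/u_i(\xi)$.
These polynomials satisfy~\eqref{eq:normalized} with $\alpha_i=\lambda_iM_i(u(\xi))/u_i(\xi)$, and $F=\Psi_\xi(\theta)$ with
$\beta=F(\xi)$. Hence the image of $\Psi_\xi$ is dense in $X$.

Say that a polynomial has weight at most $w$ if, for all $j$, its coefficient of $(x-\xi)^j$ has degree at most $wj$ in $\theta$.
This property is preserved by products. We claim that $v_i$ has weight at most $i$. This is clear for $v_0$.
For $i\ge1$, the constant coefficient of $v_i$ at $\xi$ is $1$, and by induction its $j$-th coefficient has degree at most
$(i-1)j+1\le ij$ for $j\ge1$. So $M(v)$ has weight at most $a$, and the $j$-th coefficient of $\Psi_\xi$ has degree at most $aj+1$.
\end{proof}

\begin{lemma}\label{lem:nonscalar}
For $s\ge0$, the Zariski closure of $\{f\in\C[x]:\Lns(f)\le s\}$ is an $(s^2+2s+2)$-family.
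\end{lemma}

\begin{proof}
We have $\Lns(f)\le s$ if and only if $f$ lies in the span of $1,x,u_1,\ldots,u_s$, where each $u_i$ is a product of two elements of
the span of $1,x,u_1,\ldots,u_{i-1}$. For given $\xi$, consider
\[
v_0=x-\xi,\qquad v_i=\Bigl(\sum_{j<i}\alpha_{ij}v_j\Bigr)\Bigl(\sum_{j<i}\beta_{ij}v_j\Bigr),\qquad
\Psi_\xi=\gamma+\sum_{i=0}^s\gamma_iv_i ,
\]
which has $s(s+1)+s+2$ parameters. Assume that $1,v_0,\ldots,v_{i-1}$ and $1,x,u_1,\ldots,u_{i-1}$ have the same span.
Then $u_i=(\alpha+A)(\beta+B)$ with $\alpha,\beta\in\C$ and $A,B$ in the span of $v_0,\ldots,v_{i-1}$.
Taking $v_i=AB$ gives the same property for $i$. The image of $\Psi_\xi$ is thus exactly $\{f:\Lns(f)\le s\}$.

Every $v_i$ vanishes at $\xi$, and for $j\ge1$ its $j$-th Taylor coefficient has degree at most $2j-2$ in the parameters.
This holds for $v_0$, and the induction step is $(2j_1-1)+(2j_2-1)=2(j_1+j_2)-2$.
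Hence the $j$-th coefficient of $\Psi_\xi$ has degree at most $2j+1$.
\end{proof}

\section{Limits of critical values}\label{sec:critical}

Let $E=(E_1,\ldots,E_m)\colon\C^N\to\C^m$ be a polynomial map and let $\ell$ be a linear form on $\C^N$.
We write $\dd E(y)$ for the Jacobian matrix, and we regard $\ell$ and $\nu\in\C^m$ as row vectors.
Call $c\in\C$ a \emph{limit critical value} of $\ell$ on $\{E=0\}$ if there are sequences $y_n\in\C^N$ and $\nu_n\in\C^m$ such that
\begin{equation}\label{eq:critical}
\nu_n\,\dd E(y_n)=\ell,\qquad E(y_n)\to0,\qquad\ell(y_n)\to c,\qquad(\nu_n)\text{ converges}.
\end{equation}
The points $y_n$ need not be bounded. This notion is a relative of the asymptotic critical values of a polynomial~\cite{JeKu03}.
The proof below rests on the classical fact that a subvariety of an isotropic variety is isotropic.

\begin{lemma}\label{lem:critical}
If $E_1,\ldots,E_m$ have degree at most $\Delta$, where $\Delta\ge1$, then there are at most $\Delta^{N+m}$ limit critical values.
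\end{lemma}

\begin{proof}
The closed set
\[
\Gamma=\{(y,\nu,\eta)\in\C^N\times\C^m\times\C^m:\ \eta=E(y),\ \ \nu\,\dd E(y)=\ell\}
\]
is defined by $m+N$ equations of degree at most $\Delta$, so $\deg\Gamma\le\Delta^{N+m}$.
Let $\pi$ be the linear map $(y,\nu,\eta)\mapsto(\ell(y),\nu,\eta)$, and write $(c,\nu,\eta)$ for the coordinates on its target.
Let $\Lambda$ be the Zariski closure of $\pi(\Gamma)$, and let $\Lambda_0=\Lambda\cap\{\eta=0\}$.
Then $\deg\Lambda_0\le\deg\Lambda\le\Delta^{N+m}$, which bounds the number of irreducible components of $\Lambda_0$.
By~\eqref{eq:critical}, every limit critical value is the first coordinate of a point of $\Lambda_0$.
It remains to show that $c$ is constant on each component $Z$ of $\Lambda_0$.

Consider the differential form $\varpi=\dd c-\sum_i\nu_i\,\dd\eta_i$. A tangent vector $(\dot y,\dot\nu,\dot\eta)$ to $\Gamma$ satisfies
$\dot\eta=\dd E(y)\dot y$, hence $\ell(\dot y)-\nu\dot\eta=0$. So $\pi^*\varpi$ vanishes on the tangent spaces of $\Gamma$.
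Let $\Lambda'$ be a component of $\Lambda$ that contains $Z$. It is dominated by a component of $\Gamma$.
By generic smoothness, $\varpi$ vanishes on the tangent space of $\Lambda'$ at all points of a dense open subset.

Let $\rho\colon\tilde\Lambda\to\Lambda'$ be a resolution of singularities~\cite{Hir64}: $\tilde\Lambda$ is smooth and irreducible, and
$\rho$ is proper and birational, hence surjective. The regular form $\rho^*\varpi$ vanishes on a dense open subset of $\tilde\Lambda$,
so it is zero. Choose an irreducible closed subvariety $\tilde Z\subseteq\rho^{-1}(Z)$ that dominates $Z$.
The functions $\eta_i\circ\rho$ vanish on $\tilde Z$, hence $\dd(c\circ\rho)=0$ on the smooth locus of $\tilde Z$.
Therefore $c\circ\rho$ is constant on $\tilde Z$, and $c$ is constant on $Z$.
\end{proof}

\section{Counting the quotients in a family}\label{sec:count}

For $\xi\in\C$ and $t\ge1$, let $\jet_\xi^t\colon\C[x]\to\C^t$ be the linear map that gives the coefficients of
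$(x-\xi)^0,\ldots,(x-\xi)^{t-1}$. The next lemma contains ingredients (i) and (ii) of Section~\ref{subsec:overview}.

\begin{lemma}\label{lem:rigid}
Let $f,h\in\C[x]$ be coprime, with $\deg h=k\ge1$. Let $T\subset\C[x]$ be a linear space of dimension at most $p$, and let
$t=p+k$. For all but finitely many $\xi\in\C$, the linear map
\[
T\times\C[x]_{<k}\to\C^t,\qquad(\dot f,\dot h)\mapsto\jet_\xi^t\bigl(\dot f\,h+f\,\dot h\bigr)
\]
is injective.
\end{lemma}

\begin{proof}
If $\dot fh+f\dot h=0$, then $h$ divides $f\dot h$, hence $\dot h$. Since $\deg\dot h<k$, we get $\dot h=0$ and then $\dot f=0$.
So $(\dot f,\dot h)\mapsto\dot fh+f\dot h$ is an isomorphism onto a space $W\subset\C[x]$ of some dimension $w\le t$.
In characteristic zero, the Wronskian of a basis of $W$ is a nonzero polynomial. If $\xi$ is not one of its roots, then
$\jet_\xi^w$ is injective on $W$, and so is $\jet_\xi^t$.
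\end{proof}

\begin{theorem}\label{thm:count}
Let $X$ be a $p$-family, let $g\in\C[x]$ be nonzero and squarefree, and let $k\ge1$ and $t=p+k$.
At most $t^{4t}$ monic divisors $h$ of $g$ of degree $k$ satisfy $g/h\in X$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the finite set of these divisors, and let $e=\dim X\le p$. We identify a monic polynomial of degree $k$ with
its vector of $k$ lower coefficients, so that its variations are the elements of $\C[x]_{<k}$.
Fix a linear form $\ell$ on $\C^k$ that takes distinct values on $\mathcal H$.

We first choose the point $\xi$. Let $h\in\mathcal H$ and $f=g/h$. The smooth points of $X$ are dense, and the Grassmannian of
$e$-dimensional subspaces of $\C[x]_{<D}$ is compact. Hence there are smooth points $f_n$ of $X$ such that
\begin{equation}\label{eq:limits}
f_n\to f,\qquad T_{f_n}X\to T_h,
\end{equation}
where $T_{f_n}X$ is the tangent space, and $T_h$ is an $e$-dimensional space of polynomials.
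Since $g$ is squarefree, $f$ and $h$ are coprime. As $\mathcal H$ is finite, there is one $\xi\ne0$ for which the conclusion of
Lemma~\ref{lem:rigid} holds for all the triples $(g/h,h,T_h)$. Write $\Psi=\Psi_\xi$ and $\jet=\jet_\xi^t$.

The truncated system is the polynomial map
\[
E\colon\C^p\times\C^k\to\C^t,\qquad E(\theta,h)=\jet\bigl(\Psi(\theta)\,h-g\bigr).
\]
The Taylor coefficients of $h$ at $\xi$ are affine functions on $\C^k$. By Definition~\ref{def:family}, the components of $E$ have
degree at most $p(t-1)+2\le(t-1)^2+2\le t^2$. We extend $\ell$ to $\C^p\times\C^k$ by $\ell(\theta,h)=\ell(h)$.
We show that, for each $h\in\mathcal H$, the number $\ell(h)$ is a limit critical value of $\ell$ on $\{E=0\}$.

Fix $h\in\mathcal H$ and $f=g/h$. The image of $\Psi$ is dense in $X$ for the Euclidean topology, and the tangent space varies
continuously on the smooth locus. After moving each $f_n$ slightly, we may thus assume that $f_n$ is a smooth point of the form
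$\Psi(\theta_n)$, and that~\eqref{eq:limits} still holds. The image of $\dd\Psi(\theta_n)$ is then contained in $T_{f_n}X$.

Choose bases of the spaces $T_{f_n}X$ that converge to a basis of $T_h$. In these bases, the maps
\[
T_{f_n}X\times\C[x]_{<k}\to\C^t,\qquad(\dot f,\dot h)\mapsto\jet\bigl(\dot f\,h+f_n\,\dot h\bigr)
\]
have $t\times(e+k)$ matrices that converge to the matrix of the map of Lemma~\ref{lem:rigid}. The limit has full column rank, by
the choice of $\xi$. Select $e+k$ rows on which it is invertible. For large $n$, solving a linear system on these rows gives
row vectors $\nu_n\in\C^t$, which converge, and such that
\[
\nu_n\,\jet\bigl(\dot f\,h+f_n\,\dot h\bigr)=\ell(\dot h)\qquad\text{for all }\dot f\in T_{f_n}X,\ \dot h\in\C[x]_{<k}.
\]
Taking $\dot f=\dd\Psi(\theta_n)\dot\theta$, we obtain $\nu_n\,\dd E(\theta_n,h)=\ell$. Moreover
$E(\theta_n,h)=\jet\bigl((f_n-f)h\bigr)$ tends to $0$. This is~\eqref{eq:critical}, with $y_n=(\theta_n,h)$ and $c=\ell(h)$.

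Lemma~\ref{lem:critical}, with $N=m=t$ and $\Delta=t^2$, now gives $|\mathcal H|\le(t^2)^{2t}$.
\end{proof}

The theorem has no analogue in positive characteristic. For all $q$ elements $c$ of $\mathbb F_q$ we have
$(x^q-x)/(x-c)=(x-c)^{q-1}-1$, and these programs have the same shape, with two subtractions.

\section{Geometric sums and Euclidean quotients}\label{sec:main}

We now compare the bound $t^{4t}$ with the number of divisors of $x^d-1$. We use several times the following remark.
If $y\ge2$, $N\ge2$, $C\ge1$ and $y\log y\ge N/C$, then
\begin{equation}\label{eq:invert}
y\ge\frac{N}{C\log N}.
\end{equation}
This is clear if $y>N$, and otherwise it follows from $\log y\le\log N$.

\begin{theorem}\label{thm:geometric}
For $d\ge4$, every division-free program over $\C$ that computes $G_d=1+x+\cdots+x^{d-1}$ has at least
\[
\frac{\log d}{4\log\log d}-2
\]
additions and subtractions.
\end{theorem}

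\begin{proof}
Consider such a program with $a$ additions and subtractions, and let $X$ be the $(a+1)$-family of Lemma~\ref{lem:additive}.
It contains $G_d$. For each $\zeta$ with $\zeta^d=1$, it therefore also contains
\[
\zeta^{-1}G_d(x/\zeta)=\frac{x^d-1}{x-\zeta}.
\]
Theorem~\ref{thm:count}, with $g=x^d-1$ and $k=1$, gives $d\le t^{4t}$ for $t=a+2$. We conclude by~\eqref{eq:invert}.
\end{proof}

The recurrences $G_{2m}=(1+x^m)G_m$ and $G_{m+1}=1+xG_m$ use at most $2\log d$ additions, so the bound is tight up to a factor
$O(\log\log d)$. For $G_d$, the $\Theta(\log d)$ multiplications are needed in both models, and they hide the gap in the total cost.
With a divisor of degree $k$, the power $x^d$ is still computed only once, while the lower bound is multiplied by about $k$.
We begin with the upper bounds.

\begin{lemma}\label{lem:upper}
Let $h$ be monic of degree $k\ge1$, let $d\ge2$, and let $Q=Q_{d,h}$ be as in~\eqref{eq:euclid}. Then
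\[
\begin{aligned}
\Ldiv(Q)&\le4k+2\log d, &\qquad L(Q)&=O(k\log d),\\
\Lns^{\div}(Q)&=O(\sqrt k+\log d), &\qquad \Lns(Q)&=O(\sqrt{k\log d}+\log d).
\end{aligned}
\]
The programs for the bounds on the left have a single division, which is exact. If $h\in\Z[x]$, all the constants are integers.
\end{lemma}

\begin{proof}
In $Q=(x^d-r)/h$, binary powering gives $x^d$ in at most $2\log d$ operations, and Horner's rule gives $r$ and $h$ in at most
$2k-2$ and $2k-1$ operations. One subtraction and one division remain.

Without divisions, write $x^m=P_mh+r_m$ with $\deg r_m<k$. Let $q_m$ and $c_m$ be the quotients of $r_m^2$ and of $xr_m$ by $h$.
Then $\deg q_m<k$, $c_m$ is a constant, and
\[
P_{2m}=(x^m+r_m)P_m+q_m,\qquad P_{m+1}=xP_m+c_m .
\]
Starting from $P_0=0$ and following the binary digits of $d$, we reach $P_d=Q$ with $O(\log d)$ operations and $O(\log d)$
evaluations of fixed polynomials of degree less than $k$. Horner's rule gives the bound on $L(Q)$.

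For the nonscalar bounds we use baby steps and giant steps~\cite{PaSt73}. Once $x^2,\ldots,x^b$ are known, a polynomial of degree
at most $k$ costs at most $k/b$ nonscalar multiplications. We take $b=\lceil\sqrt k\,\rceil$ for the first program, and
$b=\lceil\sqrt{k\log d}\,\rceil$ for the second.
\end{proof}

\begin{theorem}\label{thm:quotient}
Let $k\ge1$ and $d\ge\max(4,k^2)$, and put $N=k\log d$ and $B=N/(16\log N)$. There is a nonzero polynomial $\Phi$ on $\C^k$ such
that every monic $h$ of degree $k$ with $\Phi(h)\ne0$ satisfies
\[
\uL(Q_{d,h})\ge B-1,\qquad\uLns(Q_{d,h})\ge\sqrt B-2 .
\]
\end{theorem}

\begin{proof}
The coefficients of $Q_{d,h}$ are polynomials in those of $h$. For a $p$-family $X$, the set
$Z_X=\{h\in\C^k:Q_{d,h}\in X\}$ is therefore Zariski closed. We claim that $Z_X=\C^k$ implies $p\ge B$.

Assume that $Z_X=\C^k$. The reversals of $Q_{d,h}$ and $h$ are inverse to each other modulo $x^{d-k+1}$, and $d\ge2k$.
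So $Q_{d,h}$ determines $h$, which gives $p\ge\dim X\ge k$. Next, if $h$ divides $x^d-1$, then $Q_{d,h}=(x^d-1)/h$.
All $\binom dk$ monic divisors of degree $k$ of $x^d-1$ are thus counted in Theorem~\ref{thm:count}. With $t=p+k\le2p$, we get
\[
d^{k/2}\le(d/k)^k\le\binom dk\le t^{4t}\le(2p)^{8p}.
\]
Hence $2p\log(2p)\ge N/8$, and the claim follows from~\eqref{eq:invert}.

There are finitely many shapes of length less than $B-1$. By Lemma~\ref{lem:additive}, their outputs lie in a finite union of
$p$-families with $p<B$. This union is closed, so it contains every $f$ with $\uL(f)<B-1$.
Likewise, if $0\le s<\sqrt B-2$ then $s^2+2s+2<B$. By Lemma~\ref{lem:nonscalar}, every $f$ with $\uLns(f)<\sqrt B-2$ lies in one of
finitely many $p$-families with $p<B$. For each of all these families, $Z_X$ is a proper closed subset of $\C^k$ by the claim.
Any nonzero polynomial $\Phi$ that vanishes on their union has the required property.
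\end{proof}

\begin{corollary}\label{cor:gap}
For $n\ge16$ there are polynomials $f_n,\tilde f_n\in\Z[x]$ of degree less than $2^n$ such that
\[
\begin{aligned}
\Ldiv(f_n)&\le6n, &\qquad \frac{n^2}{32\log n}-1&\le\uL(f_n)\le L(f_n)=O(n^2),\\
\Lns^{\div}(\tilde f_n)&=O(n), &\qquad \frac{n^{3/2}}{\sqrt{48\log n}}-2&\le\uLns(\tilde f_n)\le\Lns(\tilde f_n)=O(n^{3/2}).
\end{aligned}
\]
The programs with division have integer constants and a single division, which is exact in $\Z[x]$.
\end{corollary}

\begin{proof}
Take $d=2^n$, with $k=n$ for $f_n$ and $k=n^2$ for $\tilde f_n$. In both cases $d\ge k^2$.
The polynomial $\Phi$ of Theorem~\ref{thm:quotient} does not vanish on all of $\Z^k$. Choose $h\in\Z[x]$ with $\Phi(h)\ne0$, and
apply Lemma~\ref{lem:upper} and Theorem~\ref{thm:quotient} to $Q_{d,h}$.
\end{proof}

The divisor $h$ in the corollary is not explicit, although the proportion of suitable $h$ in the box $[-H,H]^k$ tends to $1$ with $H$.
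For an explicit example we use conjugates, as in~\cite{HeSi80}.

\begin{theorem}\label{thm:explicit}
Let $k\ge1$, $d\ge\max(4,k^2)$ and $N=k\log d$. For every monic divisor $h\in\C[x]$ of degree $k$ of $x^d-x-1$, the quotient
$f=(x^d-x-1)/h$ satisfies
\[
\Ldiv(f)\le2k+2\log d+2,\qquad\uL(f)\ge\frac N{8\log N}-k-1 .
\]
\end{theorem}

\begin{proof}
The upper bound is obtained as in Lemma~\ref{lem:upper}. Let $s=\uL(f)$. Since there are finitely many shapes, $f$ belongs to one of
the families $X$ of Lemma~\ref{lem:additive}, with $p\le s+1$. The polynomial $g=x^d-x-1$ is irreducible over $\Q$, and its Galois
group is the full symmetric group on its $d$ roots~\cite{Osa87}. So $g$ is squarefree, and the automorphisms of $\C$ permute its
$\binom dk$ monic divisors of degree $k$ transitively. As $X$ is stable under these automorphisms, it contains all the corresponding
quotients. Theorem~\ref{thm:count} gives $d^{k/2}\le t^{4t}$ with $t=s+1+k$, and we conclude by~\eqref{eq:invert}.
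\end{proof}

For a fixed integer $C\ge2$, $d=k^C$ and $k\to\infty$, Lemma~\ref{lem:upper} and Theorem~\ref{thm:quotient} give a ratio $L/\Ldiv$
of at least $C/64-o(1)$. No single constant therefore bounds the cost of eliminating divisions for all families of polynomial degree.
We do not know whether the ratio can be unbounded along one such family.

The hard polynomials are themselves determinants. If $c_1,\ldots,c_k$ are the roots of $h$, then $Q_{d,h}$ is the complete symmetric
function of degree $d-k$ in $c_1,\ldots,c_k,x$. By the Jacobi--Trudi identity, it is the determinant of a Toeplitz matrix of order
$d-k$ with $k+2$ diagonals, whose entries are the elementary symmetric functions in the same arguments and are affine in $x$.
So divisions help for the determinants of these banded Toeplitz pencils, with the coefficients given as constants, in contrast with
the general determinant~\cite{Vil26}.

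\section{Programs without constants}\label{sec:conditional}

We finally give a superpolynomial separation, under a Boolean hypothesis. It combines Plaisted's encoding of subsets by the orders
of roots of unity~\cite{Pla77} with the use of a program as a certificate checked by identity testing, as in the ideal proof system
of Grochow and Pitassi~\cite{GrPi18}.

Call \emph{binomial quotient} of size $\sigma$ a polynomial of $\Z[x]$ given in the form
\[
f=\prod_i(x^{a_i}-1)\Big/\prod_j(x^{b_j}-1),
\]
where the $a_i$ and $b_j$ are positive integers of total bit length $\sigma$. It is computed with $O(\sigma)$ operations, one
division, and the single constant $1$.

\begin{theorem}\label{thm:conditional}
Let $R$ be $\Z$ or a fixed finite field. Suppose that the binomial quotients of size $\sigma$ have division-free programs over $R$,
with arbitrary constants from $R$, of length polynomial in $\sigma$. Then $\mathsf{coNP}\subseteq\mathsf{MA}$.
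\end{theorem}

\begin{proof}
By reduction modulo $2$, we may assume that $R$ is a finite field. Consider a graph with vertex set $\{1,\ldots,n\}$, edge set
$\mathcal E$ and independence number $\alpha$, and an integer $1\le\kappa\le n$. Deciding whether $\alpha\le\kappa$ is
$\mathsf{coNP}$-complete. Let $p_1,\ldots,p_n$ be the first $n$ primes other than the characteristic of $R$.
For $S\subseteq\{1,\ldots,n\}$ put $m_S=\prod_{i\notin S}p_i$, and let
\[
g=(x^{m_\emptyset}-1)^\kappa\prod_{e\in\mathcal E}(x^{m_e}-1),\qquad h=\prod_{i=1}^n(x^{m_{\{i\}}}-1).
\]
The exponents have total bit length polynomial in $n$.

Over $\C$, as over the algebraic closure of $R$, each of these binomials is squarefree. Each root of $g$ or $h$ has order $m_S$ for
some $S$, and there are roots of unity of each order $m_S$. An element of order $m_S$ is a root of $x^{m_T}-1$ if and only if
$T\subseteq S$. Its multiplicity in $g$ minus its multiplicity in $h$ is thus
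\[
\kappa+|\mathcal E(S)|-|S|,
\]
where $\mathcal E(S)$ is the set of edges inside $S$. The maximum of $|S|-|\mathcal E(S)|$ is $\alpha$: it is reached by a largest
independent set, and deleting one endpoint of each edge of $\mathcal E(S)$ leaves an independent set.
Hence $\alpha\le\kappa$ if and only if $h$ divides $g$ in $\Z[x]$, and also if and only if $h$ divides $g$ in $R[x]$.

Merlin sends a division-free program over $R$ of polynomial length $s$, with output $F$. The degree of $Fh-g$ is at most
$2^s+\deg h+\deg g$, which has polynomial bit length. Merlin also sends an irreducible polynomial that defines an extension of $R$
with more than three times that many elements. Arthur checks irreducibility, and tests $Fh=g$ at a random point of the extension.
If $\alpha\le\kappa$, then $g/h$ is a binomial quotient, and by assumption Merlin can send a program for it.
Otherwise $Fh-g$ is nonzero for every polynomial $F$, and Arthur rejects with probability at least $2/3$.
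\end{proof}

The inclusion $\mathsf{coNP}\subseteq\mathsf{MA}$ makes the polynomial hierarchy collapse~\cite{BHZ87}.
Unconditionally, the gap that we obtain for total complexity is nearly quadratic, and Lemma~\ref{lem:upper} shows that going further
needs other polynomials. An unconditional separation for the total complexity of programs without constants, or over a field of
positive characteristic, remains open.

\end{document}
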